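# Exact Expressivity of Collaboration in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning (PFL), a budget of $K$ anchor models can be spent on clustering, where each client picks one anchor, or on collaboration, where each client mixes them. For client optima on a $C^2$ manifold of dimension $r$, Yin et al. (2026) bounded the collaborative risk by $O(K^{-4/r})$. We replace this bound by an exact law. For generic manifolds of any codimension, $K^{4/r}$ times the optimal risk converges. We identify the limit, characterize when it is positive, and find the limiting distribution of optimal anchors. We then consider collaboration kernels with a prescribed stationary distribution, which the earlier bound does not cover. Such kernels can at best square the normalized clustering error. An explicit reversible kernel attains this order for every client density bounded above and below.

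## 1. Introduction

PFL serves heterogeneous clients with individual models built from shared information. Clustered methods give one prototype to each group of clients (Sattler et al., 2020). Collaborative methods give each client its own convex combination of shared models (Ye et al., 2023).

Yin et al. (2026, Theorem 3.1) compare the two approaches when the client optima depend smoothly on $r$ latent variables. With $K$ anchors, they obtain a lower bound $cK^{-2/r}$ for clustering and an upper bound $CK^{-4/r}$ for collaboration. The upper bound comes from interpolation on a shape-regular triangulation by clients, whose existence is assumed.

This leaves two questions. The first is the true size of the collaborative risk. A client can mix distant anchors as well as nearby ones, so interpolation may give the wrong constant and even the wrong order. The second is whether the advantage survives the constraints of their algorithm, pFedCCG. It uses reversible kernels whose stationary distribution is the client distribution, and interpolation weights generally have neither property.

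Our contributions are the following.

- **Exact collaborative risk.** We determine the limit of $K^{4/r}$ times the optimal risk under a condition that holds for almost every quadratic perturbation of any $C^2$ map. The exponent $4/r$ is sharp as soon as one optimum is exposed. For generic maps with no exposed optimum, the risk is $o(K^{-4/r})$.

- **A squaring law for stationary kernels.** For every client distribution, the normalized error of a stationary kernel is at least the square of the normalized clustering error.

- **Reversible kernels of optimal order.** We construct reversible $K$-anchor kernels with squared error $O(K^{-4/r})$ at every client. The client density may be discontinuous.

- **No mesh assumption.** The upper bound of Yin et al. holds for every finite set of clients, with no triangulation or density hypothesis.

## 2. Related work

### 2.1. Quantization and convex approximation

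The exact asymptotics of clustering are given by Zador's theorem (Zador, 1982; Graf & Luschgy, 2000). We use its standard scheme of solving a problem on a cube, localizing, and allocating points by Hölder's inequality. Pagès & Wilbertz (2010) prove the analogue for dual quantization, where each point is split among grid points with a prescribed barycenter. Our cell problem borrows this constraint.

The closest exact results concern convex hypersurfaces (Gruber, 1993; Böröczky, 2000) and interpolation of scalar functions (Chen et al., 2007; Babenko et al., 2008; Mirebeau, 2010). For polytopes and linear interpolation, one quadratic form governs the local error. In higher codimension a whole family of forms appears, and that family depends on the global convex hull. Lew et al. (2023) give second-order upper bounds for convex hulls of smooth images. We know of no earlier exact limit in arbitrary codimension.

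### 2.2. Archetypes and positive kernels

Collaboration with clients as anchors is archetypoid analysis (Vinué et al., 2015). With averages of clients as anchors, it is archetypal analysis (Cutler & Breiman, 1994). Our limit applies to both.

Positive symmetric kernels of second-order accuracy are classical for special weights. An example is the Jackson kernel for the Chebyshev measure (see Laurent & Slot, 2023). Our construction starts from a spline operator of Durrmeyer type (Sablonnière, 1988) and adds a symmetric correction that handles rough densities.

## 3. Theoretical analysis

We first determine the risk of unconstrained collaboration. We then impose a stationary distribution, and finally pass to finite federations.

### 3.1. Problem Setup and Notation

Clients are indexed by $y\in\Omega=[0,1]^r$ and distributed according to a probability measure $\mu$. Client $y$ has optimum $h(y)$, where $h\in C^2(\Omega;\mathbb R^d)$. A finite federation corresponds to $\mu=\sum_iq_i\delta_{y_i}$. Write $\|h\|=\sup\|Dh\|+\sup\|D^2h\|$ and $\gamma=r/(r+4)$. For sets, $|D|$ denotes volume and $\#A$ cardinality.

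**Assumption 1.** The measure $\mu$ has a measurable density $p$ with $0<\lambda\le p\le\Lambda<\infty$.

This is the density assumption of Yin et al. The distortion of an assignment $\theta:\Omega\to\mathbb R^d$ is
$$\mathcal E(\theta)=\int|\theta(y)-h(y)|_y^2\,d\mu(y),\qquad |v|_y^2=\tfrac12v^\top H(y)v,$$
where $H$ is continuous and positive definite. We write $|\cdot|_y^*$ for the dual norm and $\operatorname{dist}_y$ for the distance. The Euclidean case $H=2I$ is the distortion of Yin et al., which is comparable to excess risk under their quadratic growth assumption. Taking $H$ to be the Hessian of the loss will give exact constants for the risk.

A *$K$-anchor kernel* is a Markov kernel
$$W(y,\cdot)=\sum_{k=1}^Kw_k(y)\nu_k,$$
where $w(y)$ is a probability vector and the $\nu_k$ are probability measures on $\operatorname{supp}\mu$. It gives client $y$ the model $Wh(y)=\sum_kw_k(y)c_k$, with anchors $c_k=\int h\,d\nu_k$. We consider five optimal distortions.

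| Distortion | Admissible assignments |
|---|---|
| $\mathcal E_{\rm cl}(K)$ | $\theta$ takes at most $K$ values |
| $\mathcal E_{\rm col}(K)$ | $\theta=Wh$, with every $\nu_k$ a point mass |
| $\mathcal E_{\rm avg}(K)$ | $\theta=Wh$, with $W$ any $K$-anchor kernel |
| $\mathcal E_{\rm st}(K)$ | $\theta=Wh$, with $\mu W=\mu$ |
| $\mathcal E_{\rm rev}(K)$ | $\theta=Wh$, with $\mu(dy)W(y,dz)$ symmetric |

The first two classes are those compared by Yin et al. The last two impose the constraints of pFedCCG under the same anchor budget.

### 3.2. How much does collaboration gain?

For an interior point $y$, the directions supporting the optima at $h(y)$ form the cone
$$N(y)=\{u:\langle u,h(z)-h(y)\rangle\le0\text{ for all }z\in\Omega\}.$$
Put
$$Q_{y,u}=-\tfrac12\nabla^2\langle u,h\rangle(y),\qquad \mathcal Q(y)=\{Q_{y,u}:u\in N(y),\ |u|_y^*\le1\}.$$
Since $y$ maximizes $\langle u,h\rangle$ for $u\in N(y)$, the set $\mathcal Q(y)$ is a compact convex set of positive semidefinite matrices.

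Any such set $\mathcal Q$ defines a cell problem. For $\Sigma\succeq0$, let $g(\Sigma)=\max_{Q\in\mathcal Q}\operatorname{tr}(Q\Sigma)$. For a finite set $A\subset\mathbb R^r$ and $x\in\operatorname{conv}A$, let
$$e_A(x)=\min\Big\{g\Big(\sum_{a\in A}w_a(a-x)(a-x)^\top\Big):\ w\ge0,\ \sum_aw_a=1,\ \sum_aw_aa=x\Big\}.$$
Define
$$\tau(\mathcal Q)=\inf_A\ (\#A)^{4/r}\int_{[0,1]^r}e_A(x)^2\,dx,\tag{1}$$
where $A$ ranges over finite subsets of the cube containing its vertices. Write $g_y$ and $\tau(y)$ for these objects when $\mathcal Q=\mathcal Q(y)$, and set
$$\Delta(y)=\max_{Q\in\mathcal Q(y)}\det Q,\qquad f=(p\tau)^\gamma,\qquad Z(V)=\int_Vf(y)\,dy.$$

An interior point $y$ is *exposed* if $Dh(y)$ is injective and some $u\in\mathbb R^d$ satisfies
$$\langle u,h(y)-h(z)\rangle\ge|z-y|^2\quad\text{for all }z\in\Omega.\tag{2}$$
It is *flat* if $\Delta(y)=0$. Let $\Omega_{\rm ex}$ be the set of exposed points. Call $h$ *regular* if almost every point is exposed or flat.

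**Theorem 3.1** (Exact expressivity of collaboration). *Under Assumption 1, the following hold.*

1. ***Bounds for every map:***
$$Z(\Omega_{\rm ex})^{1/\gamma}\le\liminf_{K\to\infty}K^{4/r}\mathcal E_{\rm avg}(K)\le\limsup_{K\to\infty}K^{4/r}\mathcal E_{\rm col}(K)\le Z(\Omega)^{1/\gamma}.$$
*The left side is positive if and only if an exposed point exists.*

2. ***Exact limit:*** *if $h$ is regular, then $Z(\Omega_{\rm ex})=Z(\Omega)$, and hence*
$$\lim_{K\to\infty}K^{4/r}\mathcal E_{\rm col}(K)=\lim_{K\to\infty}K^{4/r}\mathcal E_{\rm avg}(K)=\Big(\int_\Omega(p\tau)^{\frac r{r+4}}\,dy\Big)^{\frac{r+4}r}.\tag{3}$$

3. ***Anchor placement:*** *suppose that $h$ is regular and $Z(\Omega)>0$. If sets $A_K$ of at most $K$ anchor clients attain the limit (3), then $K^{-1}\sum_{a\in A_K}\delta_a$ converges weakly to the distribution with density $f/Z(\Omega)$.*

4. ***Excess risk:*** *let $\ell_y(v)=L_y(h(y)+v)-L_y(h(y))$ be a jointly continuous excess loss. Suppose that $\ell_y(v)/|v|_y^2\to1$ uniformly as $v\to0$, and that $\inf_{y,\,|v|\ge\delta}\ell_y(v)>0$ for all $\delta>0$. Then parts 1 and 2 also hold for the optimal excess risks.*

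Appendix B contains the proof. A client can put weight of order $K^{-2/r}$ on distant anchors and cancel part of its interpolation error. Only the part detected by $N(y)$ survives, and the lower bound shows that no further cancellation is possible at exposed points. For regular maps, averaging clients to form anchors brings no gain in the leading constant.

The next result evaluates $\tau$ up to absolute constants and shows that regularity is generic.

**Proposition 3.2** (Cell constant and genericity).

1. *At every interior point,*
$$\gamma\Big(\frac r{2\pi e}\Big)^2\Delta(y)^{2/r}\le\tau(y)\le\Big(\frac r4\Big)^2\Delta(y)^{2/r}.$$
*If $r=1$, then $\tau(y)=\Delta(y)^2/30$.*

2. *For every $C^2$ map $h$ and almost every $(L,t)\in\mathbb R^{d\times r}\times\mathbb R^d$, the map $z\mapsto h(z)+Lz+|z|^2t$ is regular.*

The proof is in Appendix A.

### 3.3. Collaboration with a prescribed stationary distribution

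In this subsection and the next, the norm is Euclidean.

**Theorem 3.3** (Squaring law).

1. ***Dominance:*** *for every $\mu$ and $K\ge1$,*
$$\mathcal E_{\rm avg}(K)\le\mathcal E_{\rm st}(K)\le\mathcal E_{\rm rev}(K)\le\mathcal E_{\rm cl}(K).$$

2. ***Lower bound:*** *for every $\mu$ and $K\ge1$,*
$$\mathcal E_{\rm cl}(K)^2\le\mathcal E_{\rm cl}(1)\,\mathcal E_{\rm st}(K).$$

3. ***Attainment:*** *under Assumption 1, for every $K\ge1$ there is a $\mu$-reversible $K$-anchor kernel $W$, independent of $h$ and $d$, such that*
$$\sup_y|Wh(y)-h(y)|\le C_r(\Lambda/\lambda)^2\|h\|K^{-2/r}.$$

*In particular, if Assumption 1 holds and $Dh$ is injective somewhere, then*
$$\mathcal E_{\rm st}(K)\asymp\mathcal E_{\rm rev}(K)\asymp\mathcal E_{\rm cl}(K)^2\asymp K^{-4/r}.$$

Section 4 constructs the kernel, and Appendix C proves the theorem. The rate gap of Yin et al. therefore persists inside the feasible set of their algorithm.

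Part 1 also corrects their dominance claim. Their Lemma A.2 compares collaboration with clustering whose prototypes are client optima, whereas their clustered class allows free prototypes. With free prototypes, $\mathcal E_{\rm col}(K)\le\mathcal E_{\rm cl}(K)$ can fail (Section 5).

### 3.4. Finite federations

Let $\mu_N=\sum_{i=1}^Nq_i\delta_{y_i}$ with $q_i>0$, and write $\mathcal E^N_\bullet$ for its optimal distortions.

**Proposition 3.4** (Finite federations).

1. *For every configuration and every $K\ge1$, there are at most $K$ client optima whose convex hull comes within $C_r\|h\|K^{-2/r}$ of every $h(y_i)$. Hence $\mathcal E^N_{\rm col}(K)\le C_r^2\|h\|^2K^{-4/r}$.*

2. *Let $\mu$ satisfy Assumption 1. Put $\delta_N=\mathcal W_2(\mu_N,\mu)+\max_{y\in\Omega}\min_i|y-y_i|$, where $\mathcal W_2$ is the Wasserstein distance. For each of the five classes,*
$$\Big|\sqrt{\mathcal E^N_\bullet(K)}-\sqrt{\mathcal E_\bullet(K)}\Big|\le2\|h\|\delta_N.$$

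The proof is in Appendix D. Thus the limit (3) and the orders in Theorem 3.3 hold along any sequence of federations with $\delta_N=o(K^{-2/r})$.

## 4. Methodology

We now construct the kernel of Theorem 3.3. By Taylor's theorem, it suffices to have jumps of length $O(1/n)$ and mean displacement $O(1/n^2)$, using $O(n^r)$ anchors. Reversibility makes this difficult at the boundary and wherever $p$ is rough. We combine three symmetric flows.

- **Background flow.** A constant part of the density is mixed on a mesh refined near the boundary.
- **Cluster flow.** The remaining density is averaged within much smaller cells.
- **Drift correction.** A signed flow cancels the displacement caused by the cluster flow.

### 4.1. Background flow

Fix $n\ge1$. Let $\phi_0,\dots,\phi_n$ be the piecewise linear hat functions on the knots $x_j=(1-\cos(j\pi/n))/2$. Define
$$b(x,z)=\sum_j\frac{\phi_j(x)\phi_j(z)}{\int\phi_j},\qquad b_2(x,z)=\int_0^1b(x,t)b(t,z)\,dt,\qquad B(y,z)=\prod_{i=1}^rb_2(y_i,z_i).$$
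The knots partition $\Omega$ into $n^r$ boxes $D$.

### 4.2. Cluster flow

Put $\tilde p=p-\lambda/2$ and $m=\lceil96r^2\,24^r\Lambda/\lambda\rceil$. Partition each box into $m^r$ congruent cells $S$ by dividing every side into $m$ parts. Define
$$R(y,z)=\frac{\tilde p(y)\tilde p(z)}{\int_S\tilde p}$$
if $y,z$ lie in the same cell $S$, and $R(y,z)=0$ otherwise. Let $c_S$ be the centroid of $\tilde p$ on $S$, and put $v(y)=y-c_S$ for $y\in S$.

### 4.3. Drift correction

On a box $D$ with center $o$ and side lengths $l_1,\dots,l_r$, put
$$\psi_i(z)=\frac{12(z_i-o_i)}{l_i^2|D|},\qquad \Gamma_D=\int_Dvv^\top\tilde p.$$
For $y,z$ in the same box $D$, define
$$G(y,z)=\tilde p(y)\,v(y)^\top\psi(z)+\psi(y)^\top v(z)\,\tilde p(z)-\psi(y)^\top\Gamma_D\psi(z),$$
and put $G(y,z)=0$ otherwise. The kernel is
$$F=\tfrac\lambda2B+R+G,\qquad W(y,dz)=\frac{F(y,z)}{p(y)}\,dz.\tag{4}$$

## 5. Examples

All examples use the uniform density and the Euclidean norm.

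**A circle.** Let $h(y)=(\cos2\pi y,\sin2\pi y)$. Every interior point is exposed and $\Delta=2\pi^2$, so $K^4\mathcal E_{\rm col}(K)\to2\pi^4/15$. Also $\mathcal E_{\rm cl}(1)=1<2=\mathcal E_{\rm col}(1)$, so dominance can fail with clients as anchors.

**A circle traversed twice.** Doubling the frequency leaves the distribution of optima unchanged, and hence also the limit. It multiplies the right side of (3) by $16$. Regularity therefore cannot be dropped from Theorem 3.1(2).

**Higher codimension.** For $h(y)=(\cos y_1,\sin y_1,\cos y_2,\sin y_2)$, every interior point is exposed and $g_y(\Sigma)=\frac12(\Sigma_{11}^2+\Sigma_{22}^2)^{1/2}$. No single quadratic form produces this cost.

**A saddle.** For $h(y)=(y_1,y_2,y_1^2-y_2^2)$, we have $N(y)=\{0\}$ throughout the interior. Hence $\mathcal E_{\rm col}(K)=o(K^{-2})$, while $\mathcal E_{\rm st}(K)\asymp K^{-2}$.

## 6. Conclusions

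For generic smooth heterogeneity, the collaborative risk has an exact leading constant, determined by the client density and by curvature in supporting directions. With a prescribed stationary distribution, the optimal error has the order of the squared clustering error, and reversible kernels attain it.

**Limitations** For maps that are not regular, the two bounds of Theorem 3.1 need not agree. We evaluate $\tau$ in closed form only for $r=1$. The kernel (4) uses the latent coordinates and the density, and its constant grows exponentially with $r$. Our results concern expressivity and do not address training dynamics.

## A. Auxiliary facts and proof of Proposition 3.2

### A.1. Basic properties

Fix $M\ge1$ such that $\|Q_{y,u}\|\le M$ whenever $|u|_y^*\le1$. Each $g_y$ is subadditive, positively homogeneous, monotone in the semidefinite order, and $M$-Lipschitz in the trace norm. In particular, $0\le g_y(\Sigma)\le M\operatorname{tr}\Sigma$.

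The graph of $N$ is closed, so $g_y(\Sigma)$ is upper semicontinuous in $y$. Taking infima and applying the reverse Fatou lemma shows that $\tau(y)$ is upper semicontinuous, hence measurable.

Every point of a cube of side $s$ is the barycenter of product weights on the vertices. The covariance of these weights is at most $(s^2/4)I$.

Rescaling (1) shows that, for any cube $D$ and any finite $A\subset D$ containing its vertices,
$$\int_De_A^2\ge\tau(\mathcal Q)\,|D|^{1/\gamma}(\#A)^{-4/r}.\tag{5}$$
Finally, for $\alpha_i,n_i>0$, Hölder's inequality gives
$$\sum_i\alpha_in_i^{-4/r}\ge\Big(\sum_i\alpha_i^\gamma\Big)^{1/\gamma}\Big(\sum_in_i\Big)^{-4/r},\tag{6}$$
with equality when $n_i$ is proportional to $\alpha_i^\gamma$.

### A.2. The cell constant

We prove part 1 for any compact convex set $\mathcal Q$ of positive semidefinite matrices. Let $Q_*\in\mathcal Q$ have maximal determinant $\Delta$. Suppose first that $\Delta>0$.

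**Step 1: lower bound.** We have $e_A(x)\ge\min_{a\in A}(a-x)^\top Q_*(a-x)$. Thus $\{e_A\le t\}$ has volume at most $\#A\,v_rt^{r/2}\Delta^{-1/2}$, where $v_r\le(2\pi e/r)^{r/2}$ is the volume of the unit ball. Integrating the increasing rearrangement of $e_A^2$ gives
$$\int e_A^2\ge\int_0^1\Big(\frac{s\Delta^{1/2}}{\#A\,v_r}\Big)^{4/r}ds=\gamma\Delta^{2/r}(\#A\,v_r)^{-4/r}.$$

**Step 2: upper bound.** Differentiating $\log\det$ along segments from $Q_*$ gives $g(Q_*^{-1})\le r$. This is the optimality condition of Kiefer & Wolfowitz (1960).

Let $A$ consist of the points of $sQ_*^{-1/2}\mathbb Z^r$ in the cube, together with a regular grid of the cube with mesh of order $s^{4/5}$. As $s\to0$, we have $\#A=(1+o(1))\Delta^{1/2}s^{-r}$. Outside a boundary layer of volume $O(s)$, product weights on a lattice cell give
$$e_A\le g(s^2Q_*^{-1}/4)\le rs^2/4.$$
Inside the layer, the regular grid gives $e_A=O(s^{8/5})$. The layer therefore contributes $O(s^{21/5})=o(s^4)$, and $\tau\le(r/4)^2\Delta^{2/r}$.

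If $\Delta=0$, apply this bound to $\mathcal Q+\varepsilon I$. Since $\tau(\mathcal Q)\le\tau(\mathcal Q+\varepsilon I)$, letting $\varepsilon\to0$ gives $\tau(\mathcal Q)=0$.

**Step 3: dimension one.** Let $a<b$ be consecutive points of $A$. Since $(z-a)(z-b)\ge0$ on $A$, the least variance with mean $x\in[a,b]$ is $(x-a)(b-x)$. This interval contributes $\Delta^2(b-a)^5/30$. Equal spacing is optimal, so $\tau=\inf_{n\ge2}n^4\Delta^2/(30(n-1)^4)=\Delta^2/30$. $\square$

### A.3. Genericity

Fix an interior point $y$. The substitution $L'=L+2ty^\top$ preserves Lebesgue measure on pairs $(L,t)$. Up to a constant, the perturbed map is $h_1(z)+|z-y|^2t$, where $h_1(z)=h(z)+L'z$. Its derivative at $y$ is $J=Dh(y)+L'$, which has full rank for almost every $L'$. Fix such an $L'$.

For the perturbed map, $N(y)\subset V:=\ker J^\top$. If $d\le r$, this gives $N(y)=\{0\}$. Otherwise $J$ is injective. Let $P$ be the orthogonal projection onto $V$, and set
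$$\mathcal C=\overline{\operatorname{conv}}\Big\{\frac{P(h_1(z)-h_1(y))}{|z-y|^2}:z\in\Omega\setminus\{y\}\Big\}.$$
This set is compact by Taylor's theorem, and it does not depend on $t$.

If $-Pt\notin\mathcal C$, strict separation gives $u\in V$ with $\langle u,c+Pt\rangle\le-1$ for all $c\in\mathcal C$. This is (2) for the perturbed map. If $-Pt$ is interior to $\mathcal C$ in $V$, then $N(y)=\{0\}$. The boundary of a convex subset of $V$ is null, so one of these cases holds for almost every $t$.

The condition $N(y)\ne\{0\}$ is closed in $(y,L,t)$. The existence of $u$ in (2) is a countable union of closed conditions, obtained by bounding $|u|$. The exceptional set is therefore Borel, and Fubini's theorem proves part 2. $\square$

## B. Proof of Theorem 3.1

All cubes are closed and axis-parallel.

### B.1. Local upper bound

**Lemma B.1** (Cancellation by distant anchors). *For every interior $y_0$ and $\varepsilon>0$, there are a neighborhood $U$ of $y_0$ and a finite set $A_*\subset\Omega$ with the following property. If probability weights on a finite set $A\subset U$ have barycenter $y$ and covariance $\Sigma$, then*
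$$\operatorname{dist}_y\big(h(y),\operatorname{conv}h(A\cup A_*)\big)\le g_{y_0}(\Sigma)+\varepsilon\operatorname{tr}\Sigma.$$

*Proof.* Put $\mathrm{II}(\Sigma)=\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_jh(y_0)$. Let $T$ be the cone of finite nonnegative combinations of the vectors $h(z)-h(y_0)$. Its polar is $N(y_0)$. The dual formula for the distance to a convex cone gives
$$g_{y_0}(\Sigma)=\inf_{t\in T}|\mathrm{II}(\Sigma)+t|_{y_0}.$$
The positive semidefinite matrices of trace one form a compact set. On it, finitely many vectors $t$ suffice to attain this infimum within $\varepsilon/2$.

By homogeneity, we obtain a finite set $A_*$ and a constant $\beta$ as follows. For each $\Sigma\succeq0$ there are coefficients $s_z\ge0$, $z\in A_*$, with $s:=\sum_zs_z\le\beta\operatorname{tr}\Sigma$, such that $t=\sum_zs_z(h(z)-h(y_0))$ satisfies
$$|\mathrm{II}(\Sigma)+t|_{y_0}\le g_{y_0}(\Sigma)+\tfrac\varepsilon2\operatorname{tr}\Sigma.$$
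Take $U$ to be a ball so small that $s\le1$. Let $\theta=\sum_aw_ah(a)$ and $\theta'=(1-s)\theta+\sum_zs_zh(z)$. Then $\theta'$ lies in the required hull, and
$$\theta'-h(y)=[\mathrm{II}(\Sigma)+t]+[\theta-h(y)-\mathrm{II}(\Sigma)]+s(h(y_0)-\theta).$$
As $U$ shrinks, the last two terms are $o(1)\operatorname{tr}\Sigma$ uniformly, by Taylor's theorem and continuity. Replacing $|\cdot|_{y_0}$ by $|\cdot|_y$ costs another $o(1)\operatorname{tr}\Sigma$. $\square$

**Lemma B.2** (Upper bound on a cube). *Let $y_0$ be an interior Lebesgue point of $p$, and let $\eta>0$. Every sufficiently small cube $D$ centered at $y_0$ satisfies*
$$\limsup_{n\to\infty}n^{4/r}\inf_{A\subset\Omega,\ \#A\le n}\int_D\operatorname{dist}_y(h(y),\operatorname{conv}h(A))^2p\,dy\le\big(p(y_0)\tau(y_0)+\eta\big)|D|^{1/\gamma}.$$

*Proof.* Choose $A_0$ in (1) for $\mathcal Q(y_0)$, and then $\varepsilon>0$, so that
$$p(y_0)(\#A_0)^{4/r}\int(e_{A_0}+\varepsilon r)^2\le p(y_0)\tau(y_0)+\eta/2.$$
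Take $U$ and $A_*$ from Lemma B.1, and let $D\subset U$ have side $l$. Tile $D$ by $j^r$ cubes, put a scaled copy of $A_0$ in each, and add $A_*$. By Lemma B.1, the integral is at most
$$(l/j)^4\Big[p(y_0)|D|\int(e_{A_0}+\varepsilon r)^2+r^2(M+\varepsilon)^2\int_D|p-p(y_0)|\Big].$$
For small $D$, the second term in brackets is at most $\frac\eta2(\#A_0)^{-4/r}|D|$. Take $j=\lfloor((n-\#A_*)/\#A_0)^{1/r}\rfloor$ and let $n\to\infty$. $\square$

### B.2. Local lower bound

**Lemma B.3** (Localization). *The set $\Omega_{\rm ex}$ is open. Each $y_0\in\Omega_{\rm ex}$ has a neighborhood $U$ and a constant $\kappa$ such that, for all $y\in U$ and all probability measures $\sigma$ on $\Omega$,*
$$\int|z-y|^2d\sigma+\Big|\int(z-y)\,d\sigma\Big|\le\kappa\Big|\int h\,d\sigma-h(y)\Big|_y.$$

*Proof.* Let $u$ satisfy (2) at $y_0$. Then $Dh(y_0)^\top u=0$ and $Q_{y_0,u}\succeq I$. Let $u_y$ be the orthogonal projection of $u$ onto $\ker Dh(y)^\top$. Since $Dh$ is injective near $y_0$, we have $u_y\to u$ as $y\to y_0$.

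For $y$ close to $y_0$, we claim that
$$\langle u_y,h(y)-h(z)\rangle\ge\tfrac12|z-y|^2\quad\text{for all }z\in\Omega.$$
On a small fixed ball around $y_0$, this follows from Taylor's theorem and continuity of the Hessian. Outside that ball it holds at $y=y_0$ with a positive margin, so it persists by uniform continuity. Thus $2u_y$ exposes $y$.

Integrating the claim bounds the second moment. The first moment is then bounded using the injectivity of $Dh(y)$ and
$$Dh(y)\int(z-y)\,d\sigma=\int h\,d\sigma-h(y)+O\Big(\int|z-y|^2d\sigma\Big).\qquad\square$$

Given anchors $c_k=\int h\,d\nu_k$, define
$$\rho(y)=\operatorname{dist}_y(h(y),\operatorname{conv}\{c_k\}),\qquad n(V)=\#\{k:\nu_k(V)>1/2\}.$$
No anchor is counted by two disjoint sets.

**Lemma B.4** (Lower bound on a cube). *For almost every $y_0\in\Omega_{\rm ex}$ and every $\eta\in(0,1)$, each sufficiently small cube $D$ centered at $y_0$ has the following property. For all large $K$ and every family of $K$ anchors,*
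$$(1+\eta)^3\int_D\rho^2p\ge\frac{p(y_0)\tau(y_0)|D|^{1/\gamma}}{(n(D)+\eta K|D|)^{4/r}}-\eta|D|K^{-4/r}.$$

*Proof.*

**Step 1: good points.** Choose $y_0$ to be a point of approximate continuity of $p$ and of $y\mapsto g_y(\Sigma)$ for a countable dense set of matrices $\Sigma\succeq0$. Almost every point qualifies. Since the $g_y$ are uniformly Lipschitz,
$$\omega(y)=\max_{\Sigma\succeq0,\ \operatorname{tr}\Sigma=1}|g_y(\Sigma)-g_{y_0}(\Sigma)|$$
has approximate limit zero at $y_0$.

Take $U,\kappa$ from Lemma B.3. Put $\varepsilon=\eta/(4\kappa)$, and choose $\delta>0$ with $48r^3\Lambda M^2\delta\le\eta^{1+4/r}$. Let $D\subset U$ have side $l$. Call $y\in D$ *good* if
$$\omega(y)\le\varepsilon,\qquad p(y_0)\le(1+\eta)p(y),\qquad\operatorname{dist}(y,\partial D)\ge\delta l.$$
For small $D$, the other points have volume at most $3r\delta|D|$. By Taylor's theorem, we may also assume that
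$$\langle u,h(y)-h(z)\rangle\ge(z-y)^\top Q_{y,u}(z-y)-\varepsilon|z-y|^2\tag{7}$$
for all $y,z\in D$ and $u\in N(y)$ with $|u|_y^*\le1$.

**Step 2: a competitor for the cell problem.** For each $k$ counted by $n(D)$, let $a_k\in D$ be the barycenter of $\nu_k|_D$. Let $A$ consist of these points and a regular grid of $D$ with at most $\eta K|D|$ points and mesh $s\le2(\eta K)^{-1/r}$. Such a grid exists for large $K$.

Form $e_A$ using $g_{y_0}$. The grid gives $e_A\le Mrs^2$ on $D$. We will show that, for large $K$,
$$e_A(y)\le(1+\eta)\rho(y)\quad\text{at every good }y.\tag{8}$$
Fix a good $y$ and write $\rho=\rho(y)$. We may assume that $\rho\le Mrs^2$. Implicit constants below may depend on $D$ and $\delta$, but not on $K$, $y$ or the anchors.

**Step 3: remove distant mass.** Let $w$ be optimal mixing weights for $y$, and set
$$\sigma=\sum_kw_k\nu_k,\qquad\sigma'=\sum_{k:\,\nu_k(D)>1/2}w_k\,\nu_k|_D.$$
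Each discarded anchor has at least half its mass outside $D$. By Lemma B.3, the total mass of $\sigma-\sigma'$ is at most
$$2\sigma(\Omega\setminus D)\le2\kappa\rho/(\delta l)^2.$$
Hence $\sigma'$ has mass $1-O(s^2)$, and $\zeta=\int(z-y)\,d\sigma'$ satisfies $|\zeta|=O(\rho)$.

Put $\Sigma'=\int(z-y)(z-y)^\top d\sigma'$, so that $\operatorname{tr}\Sigma'\le\kappa\rho$. If $u\in N(y)$ and $|u|_y^*\le1$, then $\langle u,h(y)-h(z)\rangle\ge0$ on all of $\Omega$. Discarding mass can only reduce its integral, so (7) gives
$$\rho\ge\int\langle u,h(y)-h(z)\rangle\,d\sigma'\ge\operatorname{tr}(Q_{y,u}\Sigma')-\varepsilon\kappa\rho.$$
Maximizing over $u$ and using $\omega(y)\le\varepsilon$ yields
$$g_{y_0}(\Sigma')\le(1+2\varepsilon\kappa)\rho=(1+\eta/2)\rho.$$

**Step 4: restore the barycenter.** Collapse each retained measure $w_k\nu_k|_D$ to $a_k$. This preserves mass and first moment. By Jensen's inequality, it does not increase $\Sigma'$ in the semidefinite order.

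If $\zeta\ne0$, consider the point $y-s\zeta/|\zeta|$, which lies in $D$ once $s\le\delta l$. Add total mass $|\zeta|/s$ on the vertices of a grid cell containing this point, with this point as barycenter. The first moment about $y$ becomes zero. The added second-moment matrix has trace at most
$$(|\zeta|/s)(1+\sqrt r)^2s^2=O(s\rho).$$
After normalization, these are admissible weights for $e_A(y)$. Therefore
$$e_A(y)\le\frac{1+\eta/2+O(s)}{1-O(s^2)}\,\rho,$$
which proves (8) for large $K$.

**Step 5: integrate.** By (8) and the bound on the volume of the remaining points,
$$p(y_0)\int_De_A^2\le(1+\eta)^3\int_D\rho^2p+3r\delta\Lambda|D|(Mrs^2)^2.$$
The choice of $\delta$ makes the last term at most $\eta|D|K^{-4/r}$. Now apply (5) with $\#A\le n(D)+\eta K|D|$. $\square$

### B.3. Completion of the proof

**Step 1: global upper bound.** Fix $\eta\in(0,1)$. By the Vitali covering theorem and Lebesgue differentiation, there are finitely many disjoint cubes $D_i$ with centers $y_i$ such that:

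- Lemma B.2 holds on each $D_i$;
- $f(y_i)|D_i|\le Z(D_i)+\eta|D_i|$;
- the uncovered set has $\mu$-measure at most $\eta^{1+4/r}$.

Spend at most $\eta K$ anchors on a regular grid of $\Omega$. Product weights give error $O((\eta K)^{-2/r})$ everywhere. The uncovered set thus contributes at most $C\eta K^{-4/r}$, with $C$ independent of $\eta$.

Put $\alpha_i=(p(y_i)\tau(y_i)+\eta)|D_i|^{1/\gamma}$, so that $\sum_i\alpha_i^\gamma\le Z(\Omega)+\eta+\eta^\gamma$. Divide the remaining $(1-\eta)K$ anchors in proportion to $\alpha_i^\gamma$, rounding down. Lemma B.2 and the equality case of (6) give
$$\limsup_KK^{4/r}\mathcal E_{\rm col}(K)\le(1-\eta)^{-4/r}\big(Z(\Omega)+\eta+\eta^\gamma\big)^{1/\gamma}+C\eta.$$
Let $\eta\to0$.

**Step 2: global lower bound.** Let $V\subset\Omega_{\rm ex}$ be open. Consider any sequence of anchor families with $K\to\infty$ and $\limsup n(V)/K\le\beta$. The same covering argument gives finitely many disjoint cubes $D_i\subset V$ that satisfy Lemma B.4 and $\sum_if(y_i)|D_i|\ge Z(V)-2\eta$.

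Sum Lemma B.4 over these cubes. Using $\sum_in(D_i)\le n(V)$ and (6), we obtain
$$(1+\eta)^3\liminf K^{4/r}\int_V\rho^2p\ge(Z(V)-2\eta)_+^{1/\gamma}(\beta+\eta)^{-4/r}-\eta.$$
Letting $\eta\to0$ gives
$$\liminf K^{4/r}\int_V\rho^2p\ge Z(V)^{1/\gamma}\beta^{-4/r},\tag{9}$$
with the convention $0\cdot\infty=0$.

Take $V=\Omega_{\rm ex}$ and $\beta=1$. Since $\mathcal E_{\rm avg}\le\mathcal E_{\rm col}$, this proves the inequalities of part 1. The set $\Omega_{\rm ex}$ is open and $\Delta>0$ on it, so Proposition 3.2 gives the positivity criterion. That proposition also gives $\tau=0$ at flat points, which proves part 2.

**Step 3: anchor placement.** Let $\xi$ be a subsequential weak limit of $K^{-1}\sum_{a\in A_K}\delta_a$. Take a closed box $P\subset\mathbb R^r$ with $\xi(\partial P)=0$. Put $\beta=\xi(P)$ and $z=Z(P\cap\Omega)/Z(\Omega)$.

Apply (9) along the subsequence to $\Omega_{\rm ex}\cap\operatorname{int}P$ and to $\Omega_{\rm ex}\setminus P$. Since $A_K$ attains (3),
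$$1\ge z^{1/\gamma}\beta^{-4/r}+(1-z)^{1/\gamma}(1-\beta)^{-4/r}.$$
As $1/\gamma=1+4/r$, strict convexity of $t\mapsto t^{1/\gamma}$ forces $\beta=z$. Such boxes determine $\xi$, so part 3 follows.

**Step 4: excess risk.** Fix $\eta\in(0,1)$. Choose $\delta$ so that $\ell_y(v)$ lies between $(1-\eta)|v|_y^2$ and $(1+\eta)|v|_y^2$ whenever $|v|_y\le\delta$. Let $b>0$ be the infimum of $\ell_y(v)$ over all $y$ and $|v|_y\ge\delta$.

Choose $K_0$ fixed clients such that every optimum is within squared distance $\min(b,\delta^2)$ of one of theirs. For any anchor family containing these clients, the least excess loss at $y$ lies between $(1-\eta)\rho(y)^2$ and $(1+\eta)\rho(y)^2$. For either class, the optimal risk $\mathcal R$ therefore satisfies
$$\mathcal R(K+K_0)\le(1+\eta)\mathcal E(K),\qquad(1-\eta)\mathcal E(K+K_0)\le\mathcal R(K).$$
Let $K\to\infty$ and then $\eta\to0$. $\square$

## C. Proof of Theorem 3.3

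**Step 1: dominance.** Given a clustering, let $W(y,\cdot)$ be $\mu$ conditioned on the cluster of $y$, merging null clusters into others. This is a reversible $K$-anchor kernel. It replaces each prototype by its cluster mean, which cannot increase distortion. The other inequalities are inclusions of classes.

**Step 2: lower bound.** For a stationary kernel, draw $(Y,k,Y')$ from $\mu(dy)w_k(y)\nu_k(dy')$. Both $Y$ and $Y'$ have law $\mu$, and they are independent given $k$. Hence
$$\mathbb E|h(Y)-h(Y')|^2\ge\mathbb E\big|h(Y)-\mathbb E[h(Y)\mid k]\big|^2+\mathbb E\big|h(Y')-\mathbb E[h(Y')\mid k]\big|^2\ge2\mathcal E_{\rm cl}(K).$$
The last inequality holds because each conditional mean takes at most $K$ values, and choosing the nearest value can only reduce the error.

Let $\bar h=\int h\,d\mu$. By stationarity, the left side equals $2\langle h-\bar h,h-Wh\rangle_{L^2(\mu)}$. Cauchy–Schwarz and $\|h-\bar h\|_{L^2(\mu)}^2=\mathcal E_{\rm cl}(1)$ prove part 2.

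**Step 3: the background flow.** The knot spacings are
$$s_j=x_j-x_{j-1}=\sin\frac\pi{2n}\,\sin\frac{(2j-1)\pi}{2n},\qquad1\le j\le n.$$
Put $s_0=s_{n+1}=0$. Then $s_j\le\pi/(2n)$ and $|s_{j+1}-s_j|\le\pi^2/(2n^2)$. Adjacent nonzero spacings have ratio at most $3$, by symmetry and because $\sin t/t$ decreases on $(0,\pi)$.

The kernel $b$ is symmetric and Markov. The centroid of $\phi_j$ is $x_j+(s_{j+1}-s_j)/3$, and $\sum_j\phi_j(x)x_j=x$. Thus $b$ has jumps of length at most $\pi/n$ and mean displacement at most $\pi^2/(6n^2)$. In each coordinate, $B$ satisfies twice these bounds.

Suppose that $x,z$ lie in one knot interval of length $s$. The two hats active there satisfy $\int\phi_j\le2s$ and $\int\phi_j\phi_k\ge s/6$. Therefore
$$b_2(x,z)=\sum_{j,k}\phi_j(x)\phi_k(z)\frac{\int\phi_j\phi_k}{\int\phi_j\int\phi_k}\ge\frac1{24s}.$$
Consequently,
$$B\ge24^{-r}/|D|\quad\text{on }\overline D\times\overline D.\tag{10}$$

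**Step 4: marginals and drift.** The flow $F$ is symmetric. On each box,
$$\int_D\psi=0,\qquad\int_Dz\,\psi(z)^\top dz=I,\qquad\int_Dv\tilde p=0,\qquad\int_Dz\,v(z)^\top\tilde p(z)\,dz=\Gamma_D.$$
The last two identities hold because $v\tilde p$ has integral zero on every cell. It follows that $\int G(y,z)\,dz=0$ and
$$\int G(y,z)(z-y)\,dz=\tilde p(y)v(y)+\Gamma_D\psi(y)-\Gamma_D\psi(y)=\tilde p(y)v(y).$$
Also $\int R(y,z)\,dz=\tilde p(y)$ and $\int R(y,z)(z-y)\,dz=-\tilde p(y)v(y)$. Hence
$$\int F(y,z)\,dz=p(y),\qquad\int F(y,z)(z-y)\,dz=\frac\lambda2\int B(y,z)(z-y)\,dz.\tag{11}$$

**Step 5: positivity.** Fix a cell $S\subset D$. In the formula for $F(y,z)$ with $y\in S$, replace the number $\tilde p(y)$ by a free parameter $t\in[0,\Lambda]$. Call the result $F_S(y,t;z)$, and extend it by continuity to $y\in\overline S$.

We have
$$|v_i|\le l_i/m,\qquad|\psi_i|\le\frac6{l_i|D|},\qquad|(\Gamma_D)_{ij}|\le\frac{\Lambda|D|l_il_j}{m^2}.$$
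The correction term vanishes for $z\notin D$. For $z\in D$, its absolute value is at most
$$\frac1{|D|}\Big(\frac{12r\Lambda}m+\frac{36r^2\Lambda}{m^2}\Big)\le\frac{48r^2\Lambda}{m|D|}\le\frac\lambda2\cdot\frac{24^{-r}}{|D|}.$$
By (10), $F_S\ge0$. In particular $F\ge0$, so (11) shows that $W$ is a $\mu$-reversible Markov kernel.

**Step 6: anchor count.** On $\overline S\times[0,\Lambda]$, the function $F_S(y,t;\cdot)$ is affine in each of the variables $y_1,\dots,y_r,t$ separately. It is therefore a convex combination of its $2^{r+1}$ values at the vertices. Each of these is a nonnegative density of mass $\lambda/2+t>0$. After normalization, they serve as the measures $\nu_k$ for all $y\in S$. Thus $W$ has at most $2^{r+1}(mn)^r$ anchors.

**Step 7: accuracy.** By Step 3 and (11), $W$ has jumps of length at most $2\pi\sqrt r/n$ and mean displacement at most $\pi^2\sqrt r/(3n^2)$. Taylor's theorem gives $|Wh-h|\le C_r\|h\|n^{-2}$.

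Choose $n=\lfloor(K/2^{r+1})^{1/r}/m\rfloor$. If $n\ge1$, part 3 follows. If $n=0$, then $m^2K^{-2/r}$ is bounded below, and the one-anchor kernel $W(y,\cdot)=\mu$ suffices.

Finally, suppose that $Dh$ is injective somewhere. Then $h$ is bi-Lipschitz on a small cube. Within that cube, the preimage of a ball of radius $t$ has measure $O(t^r)$. So $K$ balls of radius $cK^{-1/r}$ miss a fixed positive mass when $c$ is small, and $\mathcal E_{\rm cl}(K)\ge c'K^{-2/r}$. Together with parts 1–3, this gives all the stated orders. $\square$

## D. Proof of Proposition 3.4

**Step 1: arbitrary configurations.** We combine Korovkin's (1960) test functions with the theorem of Bronshtein & Ivanov (1975). That theorem states that, for $0<\varepsilon\le1$, a compact convex subset of a fixed ball in $\mathbb R^{r+1}$ lies within Hausdorff distance $\varepsilon$ of the hull of $O(\varepsilon^{-r/2})$ of its points. The constant depends only on $r$ and the ball.

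Apply it to the hull of the points $(y_i,|y_i|^2)$. By Carathéodory's theorem, each selected point is a convex combination of at most $r+2$ of these lifted clients. We obtain a set $A$ of $O_r(\varepsilon^{-r/2})$ clients such that each $y_i$ has probability weights on $A$ with
$$\Big|\sum_aw_aa-y_i\Big|\le\varepsilon,\qquad\Big|\sum_aw_a|a|^2-|y_i|^2\Big|\le\varepsilon.$$
Then $\sum_aw_a|a-y_i|^2\le(1+2\sqrt r)\varepsilon$, and Taylor's theorem bounds the model error by $O_r(\|h\|\varepsilon)$. Take $\varepsilon$ of order $K^{-2/r}$. When $K$ is bounded in terms of $r$, one anchor suffices.

**Step 2: transfer.** The distance from $h(y)$ to a fixed set is $\|h\|$-Lipschitz in $y$. Its $L^2$ norms under $\mu$ and $\mu_N$ thus differ by at most $\|h\|\mathcal W_2(\mu_N,\mu)$. Pushing each $\nu_k$ forward to the nearest clients moves each anchor by at most $\|h\|\max_y\min_i|y-y_i|$. This proves part 2 for the first three classes.

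For the last two, take an optimal coupling of $\mu_N$ and $\mu$. Let $\Pi$ be its conditional kernel from $\mu_N$ to $\mu$, and let $\Pi^*$ be the reverse kernel. If $W$ is a stationary $K$-anchor kernel for $\mu$, then $\Pi W\Pi^*$ is one for $\mu_N$. It is reversible whenever $W$ is. Moreover,
$$\Pi W\Pi^*h-h=\Pi W(\Pi^*h-h)+\Pi(Wh-h)+(\Pi h-h).$$
These kernels are contractions between the corresponding $L^2$ spaces. The first and third terms each have norm at most $\|h\|\mathcal W_2(\mu_N,\mu)$. Exchanging $\mu$ and $\mu_N$ gives the opposite inequality. $\square$
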